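\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\po}{\mathcal{P}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\sol}{\mathbf{s}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\realw}{\operatorname{Real}}
\newcommand{\dryw}{\operatorname{Dry}}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{Removing Deadlocks from Bounded Petri Nets by Adding Places Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A subsystem of an unlabelled $p/t$-net $N$ is a net with the same transitions, all of whose
occurrence sequences are occurrence sequences of $N$. Up to behavior, the subsystems of $N$ are
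the nets obtained from $N$ by adding places. We ask whether a net can be corrected in this way
when no bound on the tokens or arc weights of the new places is prescribed. We prove the following.
\begin{enumerate}
\item \textbf{Correction of $2$-Bounded Nets:} it is undecidable whether a given $2$-bounded
free-choice net has a deadlock-free subsystem, and whether it has a live one. No transition is
uncontrollable, and the result holds whether or not the subsystem is required to be bounded.
\item \textbf{Correction of $1$-Bounded Nets:} both questions are decidable in polynomial space
for $1$-bounded nets, so the constant $2$ is optimal.
\item \textbf{Synthesis from Linear-Time Specifications:} for a certain fixed set of transitions,
it is undecidable whether there is a deadlock-free unlabelled net all of whose runs satisfy a given
LTL safety formula. The same holds for first order specifications of $c$-partially-ordered runs,
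under the execution semantics for $c\geq 1$ and under the causal semantics for $c\geq 2$.
\item \textbf{Token Bounds:} the number of tokens needed to remove the deadlocks of a $2$-bounded
net, when this is possible, has no computable bound in the size of the net.
\end{enumerate}
The main proof is a reduction from Hilbert's tenth problem.
\end{abstract}

\section{Introduction}

A verification algorithm can tell us that a concurrent system is faulty. A correction algorithm
should go further and return a system of the same kind from which the fault has been removed.
For bounded place/transition nets, de Oliveira Oliveira \cite{Oliveira} gave algorithms for
verification, synthesis and correction against specifications in monadic second order (MSO) logic
over partial orders. His synthesis and correction problems share two features. First, the input
bounds the number of tokens and the number of copies of each place of the output, which leaves
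finitely many candidate behaviors. Second, the input prescribes a set of runs that the output must
keep. If this set is large, the best output may retain faulty runs. If it is empty, nothing requires
the output to run at all.

We study the question that remains when both features are removed. Can some runs of a net be
discarded so that what is left is correct, never stops, and is again the behavior of a net?
We show that this is undecidable, even if the given net is free-choice, never has more than two
tokens on a place, and has no fault other than deadlock. The same construction shows that
deadlock-free nets cannot be synthesized from linear-time specifications. We first describe
the notions that appear in these statements.

\paragraph{\textbf{Subsystems:}}
All nets in this paper are unlabelled, so an action is the same thing as a transition. We write
$\lang(N)$ for the set of occurrence sequences of $N$. A net $M$ is a \emph{subsystem} of $N$ if it
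has the same transitions and $\lang(M)\subseteq\lang(N)$. Adding places to $N$ yields a subsystem.
Conversely, adding the places of a subsystem $M$ to $N$ yields a net with language $\lang(M)$.
The new places may have arbitrary arc weights and may disable any transition. Transitions cannot
be added or split.

\paragraph{\textbf{Progress:}}
A net is \emph{deadlock-free} if each reachable marking enables a transition. It is \emph{live} if,
from each reachable marking, each transition can eventually occur. It is \emph{reversible} if the
initial marking can be reached from each reachable marking. Our main theorem covers every
requirement that lies between being deadlock-free and being bounded, live and reversible.

\paragraph{\textbf{Partial Orders and Logic:}}
We use the notation of \cite{Oliveira}. A \emph{$c$-partial-order} has a Hasse diagram that is a
union of $c$ paths. The $c$-partial-orders among the causal orders and among the executions of $N$
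form the sets $\po_{cau}(N,c)$ and $\po_{ex}(N,c)$. Those that are labelled by $T$ and satisfy a
sentence $\varphi$ form the set $\po(c,T,\varphi)$. We call a pair $(sem,c)$ \emph{admissible} if
$sem=ex$ and $c\geq 1$, or $sem=cau$ and $c\geq 2$. We only need the first order fragment of MSO,
with equality.

\medskip
The next four subsections state the results and compare them with earlier work.

\subsection{Correction of $2$-Bounded $p/t$-Nets}

A place is \emph{pure} if no transition both takes tokens from it and puts tokens in it. A net is
\emph{free-choice} if its arc weights are at most $1$ and, whenever two distinct transitions take
tokens from a common place, they take tokens from no other place.

\begin{theorem}[Correction]\label{thm:correction}
From a polynomial $f$ with integer coefficients one can compute a $2$-bounded free-choice net $N$,
all of whose places are pure, with the following properties.
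\begin{enumerate}[i)]
\item If $f$ has a zero in positive integers, then finitely many pure places can be added to $N$
so that the resulting net is bounded, live and reversible.
\item Otherwise no subsystem of $N$, bounded or not, is deadlock-free.
\end{enumerate}
Hence it is undecidable whether a $2$-bounded free-choice net has a deadlock-free subsystem,
and whether it has a live subsystem. Both problems stay undecidable if the subsystem
must also be bounded, reversible or pure.
\end{theorem}

The corrected net in (i) is not claimed to be free-choice. The theorem is unchanged if subsystems
are defined as in \cite{Oliveira}, by $\po_{sem}(M,c)\subseteq\po_{sem}(N,c)$, for an
admissible pair $(sem,c)$.

Adding places, often called monitors or control places, is a standard method of deadlock prevention
\cite{Ezpeleta,GhaffariRezgXie,Giua,IordacheSurvey}. There are constructions for special classes of
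nets \cite{Ezpeleta}, and general procedures that are not guaranteed to terminate \cite{IordacheTAC}.
Several neighboring questions are decidable. Sreenivas \cite{Sreenivas} studied liveness enforcement by
policies that need not be nets. He proved it undecidable in general, but decidable if the net is
bounded \emph{or} all transitions are controllable. Both conditions hold in
Theorem~\ref{thm:correction}. The theory of regions decides whether a \emph{given} finite-state
behavior, such as the maximally permissive one, can be realized by places
\cite{BBD,GhaffariRezgXie}. This does not decide our problem, because a new place may store information
that is absent from the marking of $N$. It is also decidable whether a net can be made live by
changing its initial marking \cite{Jancar}. We know of no earlier undecidability result for the
correction of a bounded net in which all transitions are controllable.

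The proof rests on convexity. A marking is an affine function of the numbers of occurrences of the
transitions, and a transition is enabled on a convex set of markings. So a net that allows a
transition after some sequences must also allow it after certain others. This obstruction is well
known in net synthesis \cite{Barylska,SchlachterWimmelGeometric}. For instance, a net that can
fire $abbaa$ can also fire $aba$. We use it to build a subnet with two exits, such that a
deadlock-free subsystem which keeps either exit must keep the other. With this subnet we make a
subsystem choose finitely many lattice points, and we drive it into a deadlock if one of them lies
in a forbidden triangle. Such conditions suffice to express addition and multiplication.

\subsection{Correction of $1$-Bounded $p/t$-Nets}

The markings of a $1$-bounded net are vertices of a cube, so none of them is a convex combination
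of the others. This makes correction easy.

\begin{theorem}[One Token]\label{thm:safe}
A $1$-bounded net has a deadlock-free subsystem if and only if it has an infinite occurrence sequence.
It has a live subsystem if and only if it has an infinite occurrence sequence that contains every
transition infinitely often. In both cases a bounded subsystem can be obtained by adding pure places,
and the condition is decidable in polynomial space.
\end{theorem}

This follows quickly from the known fact that linear constraints can exclude any set of markings of
a $1$-bounded net \cite{Giua}. We include it to show that the bound in
Theorem~\ref{thm:correction} cannot be lowered.

\subsection{Synthesis from Linear-Time Specifications}

Now suppose that only a specification is given. We want a net that keeps running and has only
correct runs. For automata and linear temporal logic (LTL) this is the classical synthesis problem
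for closed systems, which reduces to satisfiability \cite{MannaWolper}. For nets the answer is different.

\begin{theorem}[Synthesis]\label{thm:synthesis}
There is a finite set $T$ for which the following problems are undecidable.
\begin{enumerate}[i)]
\item Given an LTL formula over $T$ that defines a safety property, is there a deadlock-free net
$(P,T)$ all of whose infinite occurrence sequences satisfy it?
\item For any fixed admissible pair $(sem,c)$: given a first order sentence $\varphi$, is there a
deadlock-free net $M=(P,T)$ with $\po_{sem}(M,c)\subseteq\po(c,T,\varphi)$?
\end{enumerate}
Both problems stay undecidable if the net must also be bounded, live or reversible.
\end{theorem}

The closest earlier results concern branching time. Feuillade \cite{Feuillade} proved that the
synthesis of pure, possibly unbounded nets from modal specifications is undecidable.
Schlachter \cite{Schlachter} proved undecidability for bounded nets and modal transition systems.
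Such specifications can demand that several transitions be enabled in the same state. A linear-time
specification can only exclude runs, and deadlock-freedom asks for just one enabled transition.
Theorem~\ref{thm:synthesis} shows that these weaker demands already make synthesis undecidable.

\subsection{Token Bounds}

Synthesis becomes decidable when a token bound for the output is part of the input
\cite{Oliveira,SchlachterWimmelBounded}. One might hope to compute a sufficient bound in advance.
For the removal of deadlocks this cannot be done.

\begin{theorem}[No Computable Bound]\label{thm:bound}
For every computable $g:\N\to\N$ there is a $2$-bounded free-choice net, with $n$ places and
transitions in total, that has a bounded, live and reversible subsystem but no $g(n)$-bounded
deadlock-free subsystem.
\end{theorem}

\section{p/t-Nets and their Subsystems}

Fix a finite nonempty set $T$ of transitions. A \emph{place} $p$ consists of an initial number of tokens
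$p_0\in\N$ and two maps $\hat p,\check p:T\to\N$. The transition $t$ takes $\hat p(t)$ tokens from $p$
and puts $\check p(t)$ tokens in it. A \emph{net} $N=(P,T)$ has a finite multiset $P$ of places.
Put $\Delta_p(t)=\check p(t)-\hat p(t)$ and extend $\Delta_p$ additively to words. The marking after
$w\in T^*$ is $m_w(p)=p_0+\Delta_p(w)$. The transition $t$ is \emph{enabled} after $w$ if
$m_w(p)\geq\hat p(t)$ for all $p\in P$. A finite or infinite word is an \emph{occurrence sequence} if
each of its letters is enabled after the preceding ones, and $\lang(N)$ consists of the finite
occurrence sequences. The markings $m_w$ with $w\in\lang(N)$ are \emph{reachable}. The net is
\emph{$b$-bounded} if their values are at most $b$, and \emph{bounded} if this holds for some $b$.

We often use the following observation. Let $M$ be a deadlock-free subsystem of $N$ and let
$w\in\lang(M)$. Then $w$ extends to an infinite occurrence sequence of $M$, which is also one of $N$.
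So $N$ enables some transition after $w$, and if it enables only one, then $M$ enables that one too.

\begin{lemma}[Midpoints]\label{lem:midpoint}
Let $wvv'\in\lang(M)$, where $v'$ is a permutation of $v$. If $M$ enables $t$ after $w$ and after
$wvv'$, then it enables $t$ after $wv$.
\end{lemma}
\begin{proof}
We have $m_{wv}=\frac12(m_w+m_{wvv'})$. \qed
\end{proof}

A \emph{linear guard} is a pair $(t,\ell)$, where $t\in T$ and
$\ell(w)=\ell_0+\sum_{t'\in T}\ell_{t'}|w|_{t'}$ has integer coefficients. Here $|w|_{t'}$ counts the
occurrences of $t'$ in $w$. A word \emph{respects} the guard if $\ell(w)\geq0$ for each of its
prefixes of the form $wt$. Every linear inequality on markings with integer coefficients can serve
as a guard. The next lemma is a version of the usual monitor construction \cite{Giua,IordacheSurvey}.

\begin{lemma}[Guards]\label{lem:guards}
Let $L$ be the set of words of $\lang(N)$ that respect a given finite set of linear guards. Suppose
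that the function $\ell$ of each guard is bounded on $L$. Then one can add one place per guard
to $N$ so that the resulting net has language $L$. The marking of this place after $w$ is $\ell(w)$
plus a constant.
\end{lemma}

A \emph{process} \cite{GoltzReisig} is a finite acyclic record of transition occurrences, called events,
that specifies for each consumed token whether it was initial or which event produced it. Its
\emph{causal order} is the transitive closure of the relation from producers to consumers. An
\emph{execution} is a partial order on the same events that contains a causal order. We use two
standard facts. A downward closed part of a causal order is a causal order. If words are identified
with labelled total orders, then the totally ordered executions are exactly the words of $\lang(N)$.

Call a net \emph{sequential} if it has a set of \emph{control places} that initially hold one token
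in total, such that each transition takes exactly one token from this set and puts exactly one back.
Adding places to a sequential net leaves it sequential.

\begin{proposition}\label{prop:sequential}
Let $(sem,c)$ be admissible and let $L\subseteq T^*$. If $\po_{sem}(M,c)\subseteq L$, then
$\lang(M)\subseteq L$. If $M$ is sequential, then $\po_{sem}(M,c)=\lang(M)$.
\end{proposition}

Lemma~\ref{lem:guards} and Proposition~\ref{prop:sequential} are proved in the appendix.

\section{Triangle Systems}

We first turn Diophantine equations into conditions on lattice points. Encoding arithmetic by
collinearity goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{Mnev}.
Here we may only say that a point is \emph{outside} a convex hull.

\begin{definition}[Triangle System]
A triangle system $\sys$ has a finite set of \emph{sites}. For each site, some of the two coordinates
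$x,y$ are declared \emph{free}. A \emph{term} has the form $u+d$, where $u$ is a site and the
\emph{offset} $d$ lies in $\N^2$. The system also has a finite set $J$ of \emph{constraints}
$$\tau_0\notin\conv\{\tau_1,\tau_2,\tau_3\},$$
where the $\tau_k$ are terms, and every site occurs in some constraint. There is a site $o$ without free
coordinates, and $J$ contains the two \emph{anchors}
$$o+(1,0)\notin\conv\{o,o,o\},\qquad o+(0,1)\notin\conv\{o,o,o\}.$$
A \emph{solution} assigns to each site $u$ a point $\sol(u)\in\N^2$ whose non-free coordinates are
zero, so that all constraints hold when $u+d$ is read as $\sol(u+d)=\sol(u)+d$.
\end{definition}

The anchors hold under every assignment. They will be used to make certain loops terminate.
We may also write offsets in $\Z^2$, since adding one vector to all four terms of a constraint does not
change its meaning.

\begin{lemma}[Collinearity]\label{lem:collinear}
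Let $\mathbf p=(g,0)$, $\mathbf q=(h,1)$ and $\mathbf r=(X,Y)$ be integer points with $Y\geq1$, and let
$\mathbf e=(1,0)$. Then $X=g+(h-g)Y$ if and only if
$$\mathbf q\notin\conv\{\mathbf p,\mathbf r+\mathbf e,\mathbf q+\mathbf e\}
\quad\text{and}\quad
\mathbf q\notin\conv\{\mathbf p,\mathbf r-\mathbf e,\mathbf q-\mathbf e\}.$$
\end{lemma}
\begin{proof}
The segment from $\mathbf p$ to $\mathbf r+\mathbf e$ has exactly one point of height $1$. Its abscissa
is $\xi=g+(X+1-g)/Y$. So the points of height $1$ in the first triangle are those with abscissa between
$\xi$ and $h+1$. Thus $\mathbf q$ is outside this triangle exactly when $\xi>h$, that is, when
$X+1>g+(h-g)Y$. In the same way, the second condition says that $X-1<g+(h-g)Y$. All the numbers in
these two inequalities are integers. \qed
\end{proof}

\begin{lemma}\label{lem:diophantine}
From $f\in\Z[v_1,\dots,v_n]$ one can compute a triangle system $\sys$ with a site $u_1$, whose only free
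coordinate is $x$, such that the following holds for every $k\geq1$. The system has a solution with
$\sol(u_1)=(k-1,0)$ if and only if $f$ has a zero in positive integers with $v_1=k$.
\end{lemma}
\begin{proof}
Write $f=0$ as an equality between two nonzero polynomials with nonnegative coefficients, and introduce
a new unknown for each subexpression. This gives an equivalent system over the positive integers whose
equations have the forms $v_i=1$, $v_l=v_i+v_j$ and $v_l=v_iv_j$. An equality of two unknowns is written
as a multiplication by $1$.

For each unknown $v_i$ take a site $u_i$ with only $x$ free and a site $u_i'$ with only $y$ free. Write
their positions as $(v_i-1,0)$ and $(0,v_i'-1)$. By a \emph{fresh point} $(X,Y)$ we mean the term
$u+(1,1)$, for a new site $u$ with both coordinates free. It ranges over all pairs of positive integers.
Lemma~\ref{lem:collinear} expresses each condition in the following table by two constraints, because
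in each case $(g,0)$ and $(h,1)$ are terms based on $o$ or $u_i$.
$$\begin{array}{c|c|c|c|c|c}
\text{condition} & \ X=1\ & \ X=v_i\ & \ X=Y\ & \ X=v_i+Y\ & \ X=v_iY\\ \hline
(g,h) & (1,1) & (v_i,v_i) & (0,1) & (v_i,v_i+1) & (0,v_i)
\end{array}$$
By exchanging the two coordinates we can also express $Y=v_i'$.

For each $i$, impose $X=v_i$, $Y=v_i'$ and $X=Y$ on a fresh point. This says that $v_i'=v_i$. Next take one
fresh point for each equation. For $v_i=1$, impose $X=v_i$ and $X=1$. For $v_l=v_i+v_j$, impose $X=v_l$,
$Y=v_j'$ and $X=v_i+Y$. For $v_l=v_iv_j$, impose $X=v_l$, $Y=v_j'$ and $X=v_iY$. In each case the fresh point
can be placed exactly when the equation holds. Finally add the anchors. \qed
\end{proof}

\section{Forcing a Choice}\label{sec:fork}

A subsystem can usually resolve a choice by disabling one of the alternatives. We now build a choice
that no deadlock-free subsystem can resolve.

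A \emph{register} $R$ is a pair of places $R,\bar R$ that together hold two tokens. Its value is the
number of tokens in $R$. The update $R{+}1$ moves a token from $\bar R$ to $R$, and $R{-}1$ moves one back.
So a transition is disabled if its update would leave $\{0,1,2\}$. A transition tests $R=k$ by taking $k$
tokens from $R$ and $2-k$ from $\bar R$. It puts both tokens back according to the new value of $R$.

The \emph{fork} has three registers $A,B,C$, whose values we write as a string $ABC$. It has five control
places $\nm{hub},\nm{mid}_\alpha,\nm{mid}_\beta,\nm{ans}_0,\nm{ans}_1$ and seven transitions.
$$\begin{array}{l|l|l|l}
\text{transition} & \text{control token} & \text{test} & \text{update}\\ \hline
\alpha & \nm{hub}\to\nm{mid}_\alpha & A=1 & \\
\alpha' & \nm{mid}_\alpha\to\nm{hub} & & C{+}1\\
\beta & \nm{hub}\to\nm{mid}_\beta & B=1 & \\
\beta' & \nm{mid}_\beta\to\nm{hub} & & A{+}1\\
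\gamma & \nm{hub}\to\nm{hub} & C=1 & A{-}1,\ B{+}1,\ C{-}1\\
\nm{exit}_0 & \nm{mid}_\beta\to\nm{ans}_0 & ABC=212 & ABC:=100\\
\nm{exit}_1 & \nm{mid}_\alpha\to\nm{ans}_1 & ABC=122 & ABC:=100
\end{array}$$
Let $N$ be a sequential net that contains the fork, and in which no other transition takes tokens from
$\nm{hub}$, $\nm{mid}_\alpha$ or $\nm{mid}_\beta$. A \emph{call} is a word of $\lang(N)$ after which
$\nm{hub}$ is marked and $ABC=100$. Put $\rho=\alpha\alpha'\,\gamma\,\beta\beta'\,\alpha\alpha'$ and
$$F_0=\rho\;\alpha\alpha'\,\beta\beta'\;\beta\,\nm{exit}_0,\qquad
F_1=\rho\;\beta\beta'\,\gamma\,\alpha\alpha'\,\alpha\alpha'\;\alpha\,\nm{exit}_1 .$$

\begin{lemma}[Fork Lemma]\label{lem:fork}
Let $w$ be a call.
\begin{enumerate}[i)]
\item If $M$ is a deadlock-free subsystem of $N$ and $w\in\lang(M)$, then both $wF_0$ and $wF_1$ belong
to $\lang(M)$.
\item Guard $\alpha$ by $C\leq B$, guard $\beta$ by $A\leq C$, and guard $\gamma$ by $B\leq A-1$. Then the
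continuations of $w$ that respect these guards, up to the first exit, are exactly the prefixes of $F_0$
and $F_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until an exit occurs, only transitions of the fork are enabled. The table lists all values that $ABC$ can
take in this period while $\nm{hub}$ is marked. Each entry gives the value at the next visit to $\nm{hub}$,
or the exit that follows. A blank means that the transition is disabled. The sign $\dagger$ means that it
is enabled, but nothing is enabled after it.
{\small
$$\begin{array}{c|c|c|c|c|c|c|c|c|c|c|c||c|c|c}
 &100&101&010&110&111&112&212&211&120&121&122&102&210&020\\ \hline
\alpha&101&102& &111&112&\dagger& & &121&122&\nm{exit}_1&\dagger& & \\
\beta& & &110&210&211&212&\nm{exit}_0&\dagger& & & & &\dagger& \\
\gamma& &010& & &020& & &120& & & & & &
\end{array}$$}%
The last three columns are dead ends. The only routes that avoid a deadlock are
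\begin{align*}
&100\to101\to010\to110\to111\to112\to212\to\nm{exit}_0,\\
&100\to101\to010\to110\to111\to211\to120\to121\to122\to\nm{exit}_1.
\end{align*}
They spell $F_0$ and $F_1$. So every infinite continuation of $w$ in $N$ starts with $F_0$ or $F_1$.

For (i), it follows that $\lang(M)$ contains at least one of $wF_0$ and $wF_1$. Suppose that it contains
$wF_0$. Then $M$ enables $\beta$ after $w\alpha\alpha'\gamma$ and after
$w\alpha\alpha'\gamma\cdot\beta\beta'\alpha\alpha'\cdot\alpha\alpha'\beta\beta'$. By
Lemma~\ref{lem:midpoint}, $w\rho\beta\in\lang(M)$. This word has an infinite extension in $M$, which must
start with $wF_1$. Suppose instead that $wF_1\in\lang(M)$. Then $M$ enables $\alpha$ after $w$ and after
$w\cdot\rho\cdot\beta\beta'\gamma\alpha\alpha'\alpha\alpha'$. The last factor is a permutation of $\rho$. So
$w\rho\alpha\in\lang(M)$, and any infinite extension of this word starts with $wF_0$.

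For (ii), the guards remove five entries from the first eleven columns: $\alpha$ at $101$ and $112$,
$\beta$ at $110$ and $211$, and $\gamma$ at $111$. The remaining entries are those of the two routes. \qed
\end{proof}

\section{Triangle Systems and p/t-Nets}\label{sec:net}

Fix a triangle system $\sys$. We describe a flow chart $\Gamma$ that asks for the position of a site and then
selects a term based on that site. The net $N_\sys$ will execute this chart.

\paragraph{\textbf{The chart:}}
Let $\Sigma=\{x,y,z\}\cup J$ be a set of \emph{questions}. Each node $q$ of $\Gamma$ has a type in
$\Sigma\cup\{\nm{fork},\nm{fail},\nm{end}\}$. There is one node $\nm{fail}$ and one node $\nm{end}$, of the
types of the same names. Each node $q\neq\nm{end}$ has two outgoing edges $(q,0)$ and $(q,1)$, and $\nm{end}$ has
only the edge $(\nm{end},0)$. We use three building blocks.
\begin{itemize}
\item \emph{Force $(\sigma,i)$} is a node of type $\sigma$. Its edge $i$ leads to the next block, and its
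other edge leads to $\nm{fail}$.
\item \emph{Loop $\sigma$} is a node of type $\sigma$. Its edge $1$ is a self-loop, and its edge $0$ leads to
the next block.
\item A \emph{branch} is a binary tree of nodes of type $\nm{fork}$ with one outgoing edge for each
alternative. It has no node if there is only one alternative. Different alternatives continue on
disjoint sets of nodes, apart from $\nm{fail}$ and $\nm{end}$.
\end{itemize}
Starting at a node $\nm{root}$, the chart does the following.
\begin{enumerate}
\item Branch on a site $u$.
\item For $\sigma=x$ and then for $\sigma=y$: loop $\sigma$ if this coordinate is free for $u$, and force
$(\sigma,0)$ otherwise.
\item Branch on a triple $(j,k,\delta)$. Here the term $\tau_k$ of the constraint $j$ has the form
$u+d$ with $d=(d_x,d_y)$. We require $\delta=1$ if $k=0$, and $\delta\in\{0,2\}$ if $k\geq1$.
\item Force $(x,1)$ $d_x$ times and $(y,1)$ $d_y$ times. Force $(j,0)$ and $(j,1)$ once each. Force $(z,1)$
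$\delta$ times and $(z,0)$ $2-\delta$ times. Go to $\nm{end}$.
\end{enumerate}
The edges that leave $\nm{fail}$ and $\nm{end}$ lead to $\nm{root}$. Thus $\Gamma$ is strongly connected.

A \emph{tour} is a walk from $\nm{end}$ to $\nm{end}$, possibly empty. A \emph{play} is a walk from $\nm{root}$
that uses no edge leaving $\nm{fail}$ or $\nm{end}$. A play is \emph{complete} if it reaches $\nm{end}$. A
complete play is \emph{negative} if it chose $\delta=1$, and \emph{positive} otherwise.

The vector $\score(\pi)\in\N^{\Sigma\times\{0,1\}}$ of a play $\pi$ counts, at the index $(\sigma,i)$, how often
$\pi$ takes an edge $(q,i)$ with $\type(q)=\sigma$. Suppose that $\pi$ is complete and chose $(j,k,\delta)$ with offset
$d$. Let $a=(a_x,a_y)$ count its self-loops in Step 2. Then
\begin{equation}\label{eq:score}
\score(\pi)=V_j(a+d,\delta),
\end{equation}
where the affine map $V_j$ is defined as follows. The vector $V_j((X,Y),\delta)$ has the entries $X$, $Y$,
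$\delta$, $2-\delta$ at $(x,1)$, $(y,1)$, $(z,1)$, $(z,0)$ respectively. It has the entry $1$ at $(x,0)$,
$(y,0)$, $(j,0)$ and $(j,1)$, and $0$ elsewhere.

\paragraph{\textbf{The net:}}
The net $N_\sys$ contains one copy of the fork, a further register $D$, a place for each node of $\Gamma$, and two
places $\nm{real}$ and $\nm{dry}$. Its further control places are $\nm{ask}$, $\nm{check}$, $\nm{clean}$, and
$\nm{req}_\theta$ for each type $\theta\neq\nm{fork}$. We set $\nm{req}_{\nm{fork}}=\nm{hub}$. Initially
$ABC=100$ and $D=0$, and the only other tokens are one each in $\nm{root}$, $\nm{req}_{\type(\nm{root})}$ and
$\nm{real}$.

The table gives the transitions outside the fork. In it, $(q,i)$ ranges over the edges of $\Gamma$ and
$q'$ is the target of $(q,i)$. The pair $(\sigma,i)$ ranges over $\Sigma\times\{0,1\}$, and $\theta$ ranges over
the types other than $\nm{fork}$.
$$\begin{array}{l|l|l|l}
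\text{transition} & \text{takes} & \text{puts} & \text{register } D\\ \hline
{[q,i]} & q,\ \nm{ans}_i & q',\ \nm{req}_{\type(q')} & \\
\langle\sigma,i\rangle & \nm{req}_\sigma,\ \nm{real} & \nm{ans}_i,\ \nm{real} & D{+}1\text{ if }(\sigma,i)=(z,1)\\
\nm{commit} & \nm{req}_{\nm{end}},\ \nm{real} & \nm{req}_{\nm{end}},\ \nm{dry} & \\
\nm{pass}_\theta & \nm{req}_\theta,\ \nm{dry} & \nm{hub},\ \nm{dry} & \\
\nm{leave} & \nm{end},\ \nm{ans}_1 & \nm{ask} & \\
\nm{yes} & \nm{ask} & \nm{check} & \\
\nm{ok}_\delta\ (\delta=0,2) & \nm{check} & \nm{clean} & \text{test } D=\delta\\
\nm{no} & \nm{ask} & \nm{clean} & \text{test } D=1\\
\nm{undo}_{\sigma,i} & \nm{clean} & \nm{clean} & D{-}1\text{ if }(\sigma,i)=(z,1)\\
\nm{restart} & \nm{clean},\ \nm{dry} & \nm{root},\ \nm{req}_{\type(\nm{root})},\ \nm{real} & \text{test } D=0
\end{array}$$
This net is sequential, and Lemma~\ref{lem:fork} applies to it. The places $\nm{real}$ and $\nm{dry}$ share one
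token. The node places together with $\nm{ask}$, $\nm{check}$ and $\nm{clean}$ also share one token. So $N_\sys$ is
$2$-bounded.

The net first performs a play, in which a question $\sigma$ is answered by $\langle\sigma,0\rangle$ or
$\langle\sigma,1\rangle$. After $\nm{commit}$ it performs a tour as a dry run, in which every decision is passed
to the fork. Then it must tell, by $\nm{yes}$ or $\nm{no}$, whether the play was positive. To describe this, put
$\dryw(q,i)=\realw(q,i)=F_i\,[q,i]$ if $q$ has type $\nm{fork}$. For the other nodes put
$$\dryw(q,i)=\nm{pass}_{\type(q)}\,F_i\,[q,i],$$
and, if $\type(q)\in\Sigma$, put $\realw(q,i)=\langle\type(q),i\rangle\,[q,i]$. Extend $\dryw$ to walks and
$\realw$ to plays by concatenation. For a complete play $\pi$ and a tour $\zeta$, let
$$W(\pi,\zeta)=\realw(\pi)\ \nm{commit}\ \dryw(\zeta)\ \eta,
\qquad\text{where }\eta=\nm{pass}_{\nm{end}}\,F_1\,\nm{leave}.$$
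After $W(\pi,\zeta)$ the place $\nm{ask}$ is marked, and $D$ holds the value $\delta$ chosen by $\pi$.

\section{Deadlock-Free Subsystems and Solutions}

We first extract a solution of $\sys$ from a deadlock-free subsystem $M$ of $N_\sys$. The net $M$ need not be
bounded. Call a play $\pi$ \emph{admitted} if $\realw(\pi)\in\lang(M)$. The empty play is admitted.

\begin{lemma}\label{lem:admitted}
Let $\pi$ be an admitted play that ends at the node $q$.
\begin{enumerate}[i)]
\item We have $q\neq\nm{fail}$. If $q$ has type $\nm{fork}$, then both extensions of $\pi$ by one edge are
admitted. If $\type(q)\in\Sigma$, then at least one is.
\item If $\pi$ is complete, then $W(\pi,\zeta)\in\lang(M)$ for every tour $\zeta$. After this word, $M$ enables
$\nm{yes}$ if and only if $\pi$ is positive.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $q=\nm{fail}$, then $N_\sys$ enables nothing after $\realw(\pi)$. If $q$ has type $\nm{fork}$, then
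$\realw(\pi)$ is a call, and $M$ allows both $F_0$ and $F_1$ by Lemma~\ref{lem:fork}. If $q$ has type
$\sigma\in\Sigma$, then $M$ must allow some $\langle\sigma,i\rangle$. Once $\nm{ans}_i$ is marked, $[q,i]$ is
the only transition that $N_\sys$ enables.

(ii) After $\realw(\pi)$, the net $N_\sys$ enables only $\nm{commit}$. From then on each node leads to a call,
either directly or through a transition $\nm{pass}_\theta$ that is the only one enabled. Both $F_0$ and $F_1$
are allowed there, and each has a unique next transition. By induction on the length of the walk,
$W(\pi,\zeta)\in\lang(M)$. If $D\neq1$, then $\nm{yes}$ is now the only transition that $N_\sys$ enables. If
$D=1$, then $\nm{yes}$ leads to a deadlock of $N_\sys$, so $M$ disables it. \qed
\end{proof}

By (i), an admitted play can be continued through any alternative of a branch and through any force block.
In particular, all complete plays that choose the site $o$ are admitted, since they meet no loop.

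A place of $M$ can count the transitions $[q,i]$, and so it can remember the route of a play. The next
lemma shows that the dry run makes this memory useless for the decision on $\nm{yes}$. Only the score matters.

\begin{lemma}[Polyhedral Separation]\label{lem:separation}
There is a convex polyhedron $Q\subseteq\mathbb R^{\Sigma\times\{0,1\}}$ with the following properties.
\begin{enumerate}[i)]
\item An admitted complete play $\pi$ is positive if and only if $\score(\pi)\in Q$.
\item Let $\pi$ be a play that ends at a loop node $q$ of type $\sigma$. If $\pi\,(q,1)^n$ is admitted for all
$n$, then $Q$ is closed under increasing the coordinate $(\sigma,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a place $p$ of $M$ and a walk $\zeta$, put $\omega_p(\zeta)=\Delta_p(\dryw(\zeta))$. Define a vector
$\lambda_p$ by
$$\lambda_p(\sigma,i)=\Delta_p(\langle\sigma,i\rangle)-\Delta_p(\nm{pass}_\sigma F_i).$$
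For an edge $(q,i)$ with $\type(q)=\sigma\in\Sigma$, the effect of $\realw(q,i)$ on $p$ exceeds that of
$\dryw(q,i)$ by $\lambda_p(\sigma,i)$. At nodes of type $\nm{fork}$ the two words are equal. So the number of
tokens in $p$ after $W(\pi,\zeta)$ is
\begin{equation}\label{eq:tokens}
p_0+\omega_p(\pi)+\lambda_p\cdot\score(\pi)+\omega_p(\zeta)+\Delta_p(\nm{commit}\ \eta).
\end{equation}
There is an admitted complete play $\pi$. For any tour $\zeta$ and any $n$ we have
$W(\pi,\zeta^n)\in\lang(M)$. Markings are nonnegative, so $\omega_p(\zeta)\geq0$ for every place $p$ and every
tour $\zeta$.

Call $p$ \emph{neutral} if $\omega_p(\zeta)=0$ for all tours. For each place that is not neutral, choose a
tour on which its weight is positive. Let $\zeta_*$ be the concatenation of these finitely many tours. Then
$\omega_p(\zeta_*)>0$ for every $p$ that is not neutral.

Let $p$ be neutral. For each complete play $\pi$, the edge $(\nm{end},0)$ followed by $\pi$ is a tour. So
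$\omega_p(\pi)=-\omega_p((\nm{end},0))$ does not depend on $\pi$. Hence \eqref{eq:tokens} equals
$\kappa_p+\lambda_p\cdot\score(\pi)$, for a constant $\kappa_p$ that depends on neither $\pi$ nor $\zeta$. Define
$$Q=\{v \mid \kappa_p+\lambda_p\cdot v\geq\hat p(\nm{yes})\text{ for every neutral }p\}.$$

Let $\pi$ be admitted and complete. For large $n$, every place $p$ that is not neutral holds at least
$\hat p(\nm{yes})$ tokens after $W(\pi,\zeta_*^n)$. So $M$ enables $\nm{yes}$ after this word exactly when
$\score(\pi)\in Q$. Together with Lemma~\ref{lem:admitted}(ii), this proves (i).

For (ii), the word $\realw(q,1)$ can be repeated forever in $M$, so its effect on each place is nonnegative.
Let $p$ be neutral. There are two tours that differ only by one traversal of the self-loop $(q,1)$, so
$\omega_p((q,1))=0$. Therefore $\lambda_p(\sigma,1)=\Delta_p(\realw(q,1))\geq0$. \qed
\end{proof}

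\begin{lemma}[From Subsystems to Solutions]\label{lem:sound}
For each site $u$ there is an admitted play $\pi_u$ that chooses $u$ and ends just after Step 2. If
$\sol(u)\in\N^2$ counts the self-loops of types $x$ and $y$ in $\pi_u$, then $\sol$ is a solution of $\sys$.
\end{lemma}
\begin{proof}
Let $j$ be the first anchor. All complete plays for $j$ are admitted. By \eqref{eq:score} and
Lemma~\ref{lem:separation}(i), $Q$ contains $V_j((0,0),0)$ and $V_j((0,0),2)$, and hence their midpoint
$V_j((0,0),1)$. It does not contain $V_j((1,0),1)$. So $Q$ is not closed under increasing the coordinate
$(x,1)$. The second anchor gives the same conclusion for $(y,1)$. By Lemma~\ref{lem:separation}(ii), no
admitted play can be continued around a self-loop forever. So Lemma~\ref{lem:admitted}(i) lets us continue
an admitted play through the exit of each loop. This gives the plays $\pi_u$. Every complete play that
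extends $\pi_u$ is admitted, because Steps 3 and 4 have no loops.

Now let $j$ be any constraint, with terms $\tau_0,\dots,\tau_3$. For each $k$, extend the play of the site of
$\tau_k$ by the alternatives $(j,k,\delta)$. We obtain
$$V_j(\sol(\tau_0),1)\notin Q,\qquad V_j(\sol(\tau_k),0),\ V_j(\sol(\tau_k),2)\in Q\quad(k=1,2,3).$$
The set $\{\mathbf r\in\mathbb R^2\mid V_j(\mathbf r,1)\in Q\}$ is convex. Taking midpoints shows that it
contains $\sol(\tau_1)$, $\sol(\tau_2)$ and $\sol(\tau_3)$. It does not contain $\sol(\tau_0)$. So the constraint
$j$ holds. \qed
\end{proof}

\begin{lemma}[From Solutions to Subsystems]\label{lem:complete}
Let $\sol$ be a solution of $\sys$. Then places can be added to $N_\sys$ so that the resulting net is bounded,
live and reversible. While $\nm{real}$ is marked, this net repeats each loop of a site $u$ exactly as often as
the corresponding coordinate of $\sol(u)$ prescribes.
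\end{lemma}
\begin{proof}
Call a complete play \emph{faithful} if its numbers of self-loops are given by $\sol(u)$, where $u$ is the site it
chose. There are finitely many faithful plays. Let $\Lambda$ be an integer larger than all entries of their scores.
Let $Q$ be the convex hull of the scores of the positive faithful plays. This polytope is defined by finitely
many linear inequalities with integer coefficients.

The score of a negative faithful play is $V_j(\sol(\tau_0),1)$, for a constraint $j$ with terms
$\tau_0,\dots,\tau_3$. It is not in $Q$. Indeed, suppose that it is a convex combination of scores of positive
faithful plays. The coordinate $(j,1)$ shows that only plays for $j$ have nonzero weight. The coordinates
$(x,1)$ and $(y,1)$ then put $\sol(\tau_0)$ in the convex hull of $\sol(\tau_1),\sol(\tau_2),\sol(\tau_3)$, which
is impossible.

Define a vector $K$ of counters by $K_{\sigma,i}(w)=|w|_{\langle\sigma,i\rangle}-|w|_{\nm{undo}_{\sigma,i}}$.
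Note that $D=K_{z,1}$ at all times. Write $m(q)\in\{0,1\}$ for the current marking of a node place $q$. We
impose the following linear guards.
\begin{enumerate}[(a)]
\item The three guards of Lemma~\ref{lem:fork}(ii).
\item For each node $q$ that forces $(\sigma,i)$, the transition $\langle\sigma,1-i\rangle$ requires $m(q)\leq0$.
\item For each loop node $q$, of type $\sigma$ and site $u$, let $n$ be the $\sigma$-coordinate of $\sol(u)$. Then
$\langle\sigma,1\rangle$ requires $K_{\sigma,1}\leq n-1+\Lambda(1-m(q))$, and $\langle\sigma,0\rangle$ requires
$K_{\sigma,1}\geq n\cdot m(q)$.
\item The transition $\nm{yes}$ requires $K\in Q$.
\item The transition $\nm{undo}_{\sigma,i}$ requires $K_{\sigma,i}\geq1$, and $\nm{restart}$ requires
$\sum_{\sigma,i}K_{\sigma,i}\leq0$.
\end{enumerate}
A \emph{round} is a word $W(\pi,\zeta)\,v\,v'\,\nm{restart}$ of the following form. The play $\pi$ is faithful
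and $\zeta$ is a tour. The word $v$ is $\nm{yes}\,\nm{ok}_\delta$ if $\pi$ chose $\delta\in\{0,2\}$, and it is
$\nm{no}$ otherwise. The word $v'$ consists of $\score(\pi)_{\sigma,i}$ copies of each $\nm{undo}_{\sigma,i}$, in
any order. We claim that the occurrence sequences that respect the guards are exactly the prefixes of
concatenations of rounds.

Start from the initial marking with $K=0$. By (a), each call continues with $F_0$ or $F_1$, and both are
possible. Before $\nm{commit}$, on arrival at a node, $K$ is the score of the play so far. As long as this play is
a prefix of a faithful play, the entries of $K$ lie between $0$ and $\Lambda-1$. So the guards (b) and (c) of all
nodes other than the current one hold. The guards of the current node leave exactly the faithful answer. For a
loop node of type $\sigma$ this uses that no earlier node of the play has type $\sigma$, so that $K_{\sigma,1}$
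counts the repetitions of the loop. Hence the net performs $\realw(\pi)$ for an arbitrary faithful $\pi$.

After $\nm{commit}$ the net follows an arbitrary walk from $\nm{end}$. This walk can always be completed to a
tour, since $\Gamma$ is strongly connected. When $\nm{ask}$ is marked we have $K=\score(\pi)$. So (d) allows
$\nm{yes}$ exactly if $\pi$ is positive, while $\nm{no}$ is enabled exactly if $\pi$ is negative. Finally, (e)
makes the net empty all counters and then restart. This restores the initial marking of $N_\sys$, with $K=0$.
The claim follows.

The guards depend only on the marking of $N_\sys$ and on $K$, and these take finitely many values. So
Lemma~\ref{lem:guards} realizes the guards by places, and the resulting net is bounded. It is reversible,
because each round restores the initial marking of all old and new places.

For liveness it now suffices to see that each transition occurs in some round. A tour through all edges
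supplies the transitions $[q,i]$ and $\nm{pass}_\theta$ and those of the fork. The negative plays of the anchors
supply $\langle x,1\rangle$ and $\langle y,1\rangle$. The plays for a constraint $j$ supply $\langle x,0\rangle$,
$\langle y,0\rangle$, $\langle j,i\rangle$ and $\langle z,i\rangle$, and their rounds contain $\nm{yes}$,
$\nm{ok}_0$, $\nm{ok}_2$ and $\nm{no}$. A round that contains $\langle\sigma,i\rangle$ contains
$\nm{undo}_{\sigma,i}$. Every round contains $\nm{commit}$, $\nm{leave}$ and $\nm{restart}$. \qed
\end{proof}

\section{Proofs of the Main Results}

It remains to make the net free-choice. We use Hack's idea of letting a token choose its consumer in advance
\cite{Hack}. We apply it only to the control token, so that a subsystem gains no new way to store information.

\begin{lemma}[Free-Choice Form]\label{lem:freechoice}
From a $2$-bounded sequential net $N=(P,T)$ one can compute a $2$-bounded sequential free-choice net $N'$ with
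pure places such that the following hold.
\begin{enumerate}[i)]
\item If adding places can make $N$ bounded, live and reversible, then adding pure places can do the same for $N'$.
\item If $N'$ has a deadlock-free subsystem, then so has $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in T$, form a list $e_1,\dots,e_k$ of \emph{operations}. It starts with $\hat p(t)$ copies of $-p$ for each
$p\in P$ and ends with $\check p(t)$ copies of $+p$ for each $p\in P$. Its length $k\geq1$ depends on $t$.

The net $N'$ has the places in $P$ with their initial tokens, and a place $\nm{idle}$ with one token. Its other
places are initially empty. They are $\nm{done}$, a place $\nm{call}_e$ for each operation $e$ that occurs in some
list, and places $\nm{wait}_{t,i}$ and $\nm{back}_{t,i}$ for $1\leq i\leq k$. Its transitions, for these operations
and for all $t\in T$, are
$$\begin{array}{lll}
\nm{do}_{-p}: & \nm{call}_{-p},\ p\ \to\ \nm{done} & \\
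\nm{do}_{+p}: & \nm{call}_{+p}\ \to\ p,\ \nm{done} & \\
\nm{ret}_{t,i}: & \nm{done}\ \to\ \nm{back}_{t,i} & (1\leq i\leq k)\\
t^0: & \nm{idle}\ \to\ \nm{wait}_{t,1},\ \nm{call}_{e_1} & \\
t^i: & \nm{wait}_{t,i},\ \nm{back}_{t,i}\ \to\ \nm{wait}_{t,i+1},\ \nm{call}_{e_{i+1}}\quad & (1\leq i<k)\\
t^k: & \nm{wait}_{t,k},\ \nm{back}_{t,k}\ \to\ \nm{idle}. &
\end{array}$$
All places are pure and all arcs have weight $1$. Only $\nm{idle}$ and $\nm{done}$ have several consumers, and
these consumers have no other input. So $N'$ is free-choice. It is sequential, with control places $\nm{idle}$,
$\nm{done}$, $\nm{call}_e$ and $\nm{back}_{t,i}$. Define a morphism on words by
$$\mu(t)=t^0\ \nm{do}_{e_1}\nm{ret}_{t,1}\,t^1\cdots\nm{do}_{e_k}\nm{ret}_{t,k}\,t^k .$$
After $t^0$, the net $N'$ follows $\mu(t)$ unless a token of $P$ is missing or a wrong $\nm{ret}$ transition is
chosen. In both cases it deadlocks. So $\mu(w)\in\lang(N')$ if and only if $w\in\lang(N)$, and every infinite
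occurrence sequence of $N'$ is a concatenation of words $\mu(t)$. Tokens are added to $P$ only after all removals
have succeeded. Thus the marking of $P$ is always bounded by a reachable marking of $N$, and $N'$ is $2$-bounded.

(i) Let $M$ be a bounded, live and reversible net obtained from $N$ by adding places. For each place $p$ of $M$,
add to $N'$ a new place with $p_0$ tokens. Each $t^0$ takes $\hat p(t)$ tokens from it, and the last transition
of $\mu(t)$ puts $\check p(t)$ tokens in it. For each pair $(t,i)$, add an empty place in which $t^{i-1}$ puts a token
and from which $\nm{ret}_{t,i}$ takes one. These places are pure. The occurrence sequences of the resulting net are
the prefixes of the words $\mu(w)$ with $w\in\lang(M)$, and the marking after $\mu(w)$ is determined by the marking
of $M$ after $w$. Each transition occurs in some $\mu(t)$. So this net is bounded, live and reversible.

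(ii) Let $M'$ be a deadlock-free subsystem of $N'$. For each place $p'$ of $M'$ define a place $p$ over $T$ with the
same initial tokens. Let $\hat p(t)$ be the least number of tokens with which $p'$ allows the word $\mu(t)$, and let
$\check p(t)=\hat p(t)+\Delta_{p'}(\mu(t))\geq0$. These places form a net $M$ with
$\lang(M)=\mu^{-1}(\lang(M'))\subseteq\lang(N)$. If $w\in\lang(M)$, then $\mu(w)$ has an infinite continuation in
$M'$, which starts with some $\mu(t)$. So $wt\in\lang(M)$, and $M$ is deadlock-free. \qed
\end{proof}

We use the theorem of Matiyasevich, Robinson, Davis and Putnam \cite{Matiyasevich} in the following form. There is a
polynomial $f^*$ with integer coefficients for which it is undecidable, given $k\geq1$, whether $f^*$ has a zero in
positive integers with $v_1=k$. In particular, it is undecidable whether a given polynomial has a zero in positive
integers.

\paragraph{\textbf{Proof of Theorem \ref{thm:correction}:}}
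Compute $\sys$ from $f$ by Lemma~\ref{lem:diophantine}, and let $N$ be the free-choice form of $N_\sys$. If $f$ has a
zero in positive integers, then $\sys$ has a solution, and (i) follows from Lemmas~\ref{lem:complete}
and~\ref{lem:freechoice}(i). If $N$ has a deadlock-free subsystem, then so has $N_\sys$, by
Lemma~\ref{lem:freechoice}(ii). Then $\sys$ has a solution by Lemma~\ref{lem:sound}, so $f$ has a zero in positive
integers. This proves (ii). The undecidability statements follow, since live nets are deadlock-free. Both $N$ and
the corrected net are sequential, so Proposition~\ref{prop:sequential} gives the partial order version. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:safe}:}}
A deadlock-free subsystem has an infinite occurrence sequence, and a live subsystem has one that contains every
transition infinitely often. So the conditions are necessary.

Conversely, fix an infinite occurrence sequence of the $1$-bounded net $N$. For each reachable marking $m$ that it
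does not visit, put
$$\ell(w)=\sum_{p:\,m(p)=0}m_w(p)+\sum_{p:\,m(p)=1}(1-m_w(p))-1 .$$
On $\lang(N)$ this affine function is bounded, and it is negative exactly when $m_w=m$. Add a pure place with
$\ell_0\geq 0$ initial tokens on which each $t$ has effect $\ell_t$. It blocks exactly the steps that lead to $m$. The
resulting net is bounded and stays among the markings visited by the fixed sequence. From each of these it can follow
a suffix of that sequence. So it is deadlock-free, and it is live if the sequence contains every transition
infinitely often.

The two conditions ask for a reachable cycle of markings, which in the second case must contain all transitions.
Such a cycle can be guessed step by step in polynomial space, and Savitch's theorem applies. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:synthesis}:}}
Let $\sys$ be the triangle system of $f^*$, and let $T$ be the set of transitions of $N_\sys$. Let $q$ be the loop node
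of the site $u_1$. Let $\iota$ be the transition of the edge that enters $q$ from Step 1, and put
$\xi=\realw(q,1)$. For $k\geq1$, let $L_k$ consist of the words of $\lang(N_\sys)$ that have none of the factors
$$\iota\,\xi^{k-1}\langle x,1\rangle
\qquad\text{and}\qquad
\iota\,\xi^{n}\langle x,0\rangle\quad(0\leq n<k-1).$$
This says that, while $\nm{real}$ is marked, the loop at $q$ is repeated exactly $k-1$ times. If $f^*$ has a zero in
positive integers with $v_1=k$, then Lemmas~\ref{lem:diophantine} and~\ref{lem:complete} give a bounded, live,
reversible and sequential net $M$ with $\lang(M)\subseteq L_k$. Conversely, any deadlock-free net $M$ over $T$ with
$\lang(M)\subseteq L_k$ is a subsystem of $N_\sys$. The solution that Lemma~\ref{lem:sound} extracts from it has
$\sol(u_1)=(k-1,0)$. So $f^*$ has a zero in positive integers with $v_1=k$.

It remains to express $L_k$ in logic. A deterministic finite automaton is \emph{counter-free} if, whenever a power
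$w^n$ with $n\geq1$ leads from a state to itself, so does $w$. The language of such an automaton is first order
definable \cite{McNaughtonPapert}. The reachability graph of $N_\sys$, completed by a sink, is counter-free, because
$\Delta_p(w^n)=0$ implies $\Delta_p(w)=0$. So one fixed first order sentence defines $\lang(N_\sys)$. Relativizing it to
prefixes defines the set of infinite occurrence sequences of $N_\sys$. Every first order definable set of infinite
words is definable in LTL \cite{Kamp,DiekertGastin}, so one fixed LTL formula defines this set. The finitely many
forbidden factors can be excluded in both logics by formulas computable from $k$.

For (i), we obtain an LTL formula for the safety property that all prefixes lie in $L_k$. A deadlock-free net $M$
satisfies it if and only if $\lang(M)\subseteq L_k$. For (ii), let $\varphi$ say that the order is total and spells a
word of $L_k$. Then $\po(c,T,\varphi)=L_k$, and Proposition~\ref{prop:sequential} gives both directions of the
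reduction. $\square$

\paragraph{\textbf{Proof of Theorem \ref{thm:bound}:}}
Given a bounded net $N$ and a number $b$, one can decide whether $N$ has a $b$-bounded deadlock-free subsystem. Indeed,
in a $b$-bounded net, a transition with an arc of weight greater than $b$ never occurs. So lowering all larger weights
to $b+1$ does not change the language. Neither does deleting repeated places. This leaves finitely many candidates.
For each one we explore the reachable markings, discard it if a place exceeds $b$, and otherwise test
deadlock-freedom and language inclusion on finite automata.

Suppose that the theorem fails for a computable $g$. Let $N$ be the net computed from $f$ in
Theorem~\ref{thm:correction}, with $n$ places and transitions. Then $N$ has a $g(n)$-bounded deadlock-free subsystem if
and only if $f$ has a zero in positive integers. The procedure above would decide this, which is impossible. $\square$

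\section{Conclusion}

For a bounded net, a search of the reachability graph decides whether deadlocks can be avoided. We have shown that it
is undecidable whether they can be avoided by adding places, already for $2$-bounded free-choice nets. The same
construction makes the synthesis of deadlock-free unlabelled nets from linear-time specifications undecidable. So when
the output must be deadlock-free, a token bound such as the one in \cite{Oliveira} can neither be dropped nor computed
from the input.

Two questions remain open here. The set $T$ in Theorem~\ref{thm:synthesis} is large, and we do not know the least number
of transitions for which synthesis is undecidable. Also, the places added in Lemma~\ref{lem:complete} may have large
arc weights. Our proof does not settle the correction problem when the new arcs must have weight $1$.

\appendix

\section{Proofs of Auxiliary Results}

\paragraph{\textbf{Proof of Lemma \ref{lem:guards}:}}
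For a guard $(t^*,\ell)$ choose $\kappa\in\N$ with $\ell+\kappa\geq0$ on $L$. Add a place $p$ with
$p_0=\ell_0+\kappa$ and
$$\hat p(t^*)=\max\{\kappa,-\ell_{t^*}\},\qquad
\hat p(t)=\max\{0,-\ell_t\}\quad(t\neq t^*).$$
Put $\check p(t)=\hat p(t)+\ell_t\geq0$ for all $t$. Then $m_w(p)=\ell(w)+\kappa$. After a word $w\in L$, the place $p$
allows $t\neq t^*$ exactly when $\ell(wt)+\kappa\geq0$. It allows $t^*$ exactly when $\ell(wt^*)+\kappa\geq0$ and
$\ell(w)\geq0$. So if $wt\in L$, then all places allow $t$ after $w$. Conversely, if all places allow $t$ after
$w\in L$, then $wt\in\lang(N)$ and all guards of $t$ hold at $w$, so $wt\in L$. The lemma follows by induction on the
length of $w$. $\square$

\paragraph{\textbf{Proof of Proposition \ref{prop:sequential}:}}
Suppose that $\po_{sem}(M,c)\subseteq L$. If $sem=ex$, then $\lang(M)\subseteq L$, because every occurrence sequence is
an execution and a $1$-partial-order.

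Let $sem=cau$ and $c\geq2$. Suppose that $M$ has a causal order that is not total, and take one with the fewest events.
Deleting any maximal event leaves a causal order, which must be total. So there are exactly two maximal events, and the
other events form a chain below both. This order is a $2$-partial-order outside $L$, a contradiction. Hence all causal
orders of $M$ are total. They therefore coincide with the executions, and so with the occurrence sequences. Thus
$\lang(M)=\po_{cau}(M,c)\subseteq L$.

Finally let $M$ be sequential. In a process, each event consumes one control token and produces one, and only one
control token is initial. Tracing control tokens backwards from any event leads to this initial token. Each token is
consumed at most once, so all events lie on a single chain. Again all causal orders are total, and
$\po_{sem}(M,c)=\lang(M)$. $\square$

\end{document}
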